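# PARALLEL HIGH-ACCURACY SOLUTION OF LINEAR PROGRAMS WITH $\tilde O(rn^{7/5}+n^2)$ COMMUNICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized algorithm is given for linear programs in $n$ variables whose $m$ constraints are divided arbitrarily among $r$ processors. Given a bound $R$ on the norm of a solution, it finds an $\varepsilon$-feasible and $\varepsilon$-optimal point with $\tilde O(rn^{7/5}+n^2)$ expected bits of point-to-point communication. Here $\tilde O$ hides a fixed power of the word length and of $\log(mnR/\varepsilon)$, and local computation is not charged. The best previous bound, $\tilde O(rn^{3/2}+n^2)$, corresponds to one exchange of vectors in each of the $\sqrt n$ iterations of an interior point method. The new algorithm is built on a center of a polytope that stays well inside the polytope and moves little under cuts. The same bound holds for approximating the least 2-norm solution of a linear program and for approximately solving a symmetric linear complementarity problem with matrix $AA^T$, with logarithmic dependence on the size of the multipliers and on the regularization parameter.

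**Key Words:** Parallel algorithms, communication complexity, linear programming, least 2-norm solution, linear complementarity problem.

**Abbreviated Title:** Communication for parallel LP's.

## 1. Introduction

In [13] Mangasarian and De Leone solved linear programs by a parallel successive overrelaxation method in which the rows of the system

$$Ax\ge b,\qquad A\in R^{m\times n},\ b\in R^m \tag{1.1}$$

are divided among $r$ processors. Their timing formula [13, (5.5)] has a computing term that decreases with $r$ and a communication term proportional to $n(r-1)$. The second term is paid at every iteration, and it limited the number of processors that they could use profitably. This raises a question that does not depend on their method: how many times must the price $nr$ be paid in order to solve a linear program?

We use the coordinator model of [7, 16]. Each processor holds some of the rows of (1.1) and has a private channel to a coordinator, which knows the objective function. Every bit on every channel is counted, so a broadcast is charged $r$ times. Local computation and local randomness are free. We write $\tilde O$ for bounds that omit a fixed power of the word length and of the logarithms of the problem size and the accuracy.

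Vempala, Wang and Woodruff [16] and Assadi, Karpov and Zhang [1] studied linear programming in this model. Cutting plane methods and the sampling method of Clarkson [6] pay the price $nr$ about $n$ times. Ghadiri, Lee, Padmanabhan, Swartworth, Woodruff and Ye [7] obtained $\tilde O(rn^{3/2}+n^2)$ bits for high-accuracy solutions, which is the best bound known to us. It matches the iteration count $\tilde O(\sqrt n)$ of the interior point method of Lee and Sidford [10], a count that has not been improved for general linear programs.

We show that communication is not tied to this iteration count. Our bound is

$$\tilde O(rn^{7/5}+n^2)\ \text{bits}. \tag{1.2}$$

Each processor receives the equivalent of $\tilde O(n^{2/5})$ vectors, and only $\tilde O(n)$ rows are ever moved. No condition number of $A$ enters the bound, and no interior point is assumed to exist. For polylogarithmic word length and polynomially small error, (1.2) improves on [7] once $r$ exceeds $\sqrt n$ by a power of $n$. The gain is $n^{1/10}$, up to logarithms, for $r\ge n^{3/5}$.

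The approach is as follows. The coordinator keeps the polytope $K$ defined by the rows it has collected, a center $v(K)$, and an ellipsoid that serves as the unit of length. It collects new rows by sampling, with a bias towards those violated near $v(K)$. The center travels a distance $\tilde O(n)$ in all, so about $n^{2/5}$ broadcasts keep the processors informed of it to within distance $n^{3/5}$. The remaining displacement is described by its scalar products with about $n^{2/5}$ random vectors, which are broadcast in advance. Each processor then knows each of its slacks to within $n^{3/5}/n^{1/5}=n^{2/5}$ units. This rough information suffices to make an average of about $n^{2/5}$ centers violate no row by more than a constant number of units. Finally, a margin gained in each phase cancels the error of the next one, which gives geometric convergence.

Several ingredients come from earlier work.

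- Cutting with inscribed ellipsoids is due to Tarasov, Khachiyan and Erlikh [15], and the optimality conditions are those of John [8].
- The bound on the motion of the center adapts the Steiner point argument of Bubeck, Klartag, Lee, Li and Sellke [3]; see also [14].
- Lemma 2.1 uses a variational argument of the type introduced by Lewis [11].
- Playing exponential weights against a second potential resembles the width reduction of [5].
- Slacks are tracked by sketches in [2]. Carmon, Jambulapati, Jin and Sidford [4] combine such sketches with rejection sampling so that the iterates are independent of the sketch. We use their device in Section 4.

What is new is a center that is both stable and well centered, and the recursion between phases that it makes possible.

In Section 2 we construct the center and give its properties in Theorem 2.3. In Section 3 we describe one phase of the algorithm in serial form and analyze it in Theorem 3.2. In Section 4 we implement a phase in parallel, and in Theorem 4.3 we obtain (1.2) for linear inequalities. In Section 5 we treat linear programs, least 2-norm solutions and symmetric linear complementarity problems. The results concern the volume of communication only. We make no claim about running time, and the algorithm synchronizes $\tilde O(n)$ times.

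Our notation is as follows. The scalar product of $x$ and $y$ is $xy$, the 2-norm is $\|x\|$, and $B$ is the closed unit ball. Matrix norms are spectral norms, and $\succeq$ is the semidefinite order. The $j$th row $A_j$ of $A$ is regarded as a vector in $R^n$ and is assumed nonzero. Expectation is written $\mathbb E$, and $\xi$, with or without superscripts, is a standard Gaussian vector in $R^n$. For a nonempty compact convex set $K$ we put $h_K(g):=\max_{x\in K}gx$. We fix the constants

$$\mu:=256\sqrt{\ln 2n},\qquad N:=\mu n,\qquad \beta:=1+2\sqrt{\ln 24N}. \tag{1.3}$$

Note that $\mu>192$ and $\beta N=O(n\ln 2n)$.

## 2. A Stable Center for a Polytope

For a nonsingular matrix $Z$ define the width of $K$ relative to the ellipsoid $ZB$ by

$$w(K,Z):=\mathbb E\,h_K(Z^{-T}\xi). \tag{2.1}$$

This is the Gaussian mean width of $Z^{-1}K$. It is monotone in $K$, is unchanged by translation of $K$, and depends on $Z$ only through $ZZ^T$. Also $w(K,tZ)=w(K,Z)/t$ for $t>0$. Since $\mathbb E\max\{\xi x,\xi y\}=\|x-y\|/\sqrt{2\pi}$, we have

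$$\operatorname{diam}(Z^{-1}K)\le 3w(K,Z). \tag{2.2}$$

In particular, if $K$ contains a ball of radius $\eta$, then

$$\|Z^{-1}\|\le 2w(K,Z)/\eta. \tag{2.3}$$

We first show that ellipsoids can be averaged without increasing widths.

**2.1 Lemma** (Averaging of ellipsoids) Let $Z$ be a bounded random nonsingular matrix with $\mathbb E\|Z^{-1}\|<\infty$. There is a nonsingular matrix $\bar Z$, which we call an *average* of $Z$, such that for all $a\in R^n$ and all nonempty compact convex $K$

$$\|\bar Z^Ta\|\le\mathbb E\|Z^Ta\|,\qquad w(K,\bar Z)\le\mathbb E\,w(K,Z).$$

**Proof** Consider the function

$$\mathbb E\operatorname{tr}(CZZ^TC^T)^{1/2}-\ln|\det C|$$

of a nonsingular matrix $C$. Its first term is at least $\|C\|\,\mathbb E(\|Z^{-1}\|^{-1})$. Hence the function tends to infinity when $\|C\|\to\infty$ or $\det C\to0$, and it has a minimizer $C$. Put $S:=(CZZ^TC^T)^{1/2}$. Replace $C$ by $(I+tW)C$, with $W$ symmetric, and differentiate at $t=0$. Differentiation under the expectation is allowed because $Z$ is bounded. We get $\mathbb E\operatorname{tr}WS=\operatorname{tr}W$, and so $\mathbb ES=I$.

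Let $\bar Z:=C^{-1}$. Then $ZZ^T=\bar ZS^2\bar Z^T$, and therefore

$$\mathbb E\|Z^Ta\|=\mathbb E\|S\bar Z^Ta\|\ge\|\bar Z^Ta\|.$$

Since $S^{-1}\succeq 2I-S$, the matrix $G:=\mathbb ES^{-1}$ satisfies $G\succeq I$, and hence $G^2\succeq I$. Thus $G\xi$ is distributed as $\xi$ plus an independent centered Gaussian vector. Two applications of Jensen's inequality give

$$\mathbb E\,w(K,Z)=\mathbb E\,h_{CK}(S^{-1}\xi)\ge\mathbb E\,h_{CK}(G\xi)\ge\mathbb E\,h_{CK}(\xi)=w(K,\bar Z).\qquad∎$$

Let $K$ now be a polytope with nonempty interior. We perturb the problem of the largest inscribed ellipsoid by a linear term:

$$F_K(g):=\max\{gx+\mu\ln\det Z\mid x+ZB\subset K,\ Z\text{ symmetric positive definite}\}. \tag{2.4}$$

This is a concave program, and its maximum is attained by compactness.

**2.2 Lemma** (The perturbed inscribed ellipsoid)

(a) Problem (2.4) has a unique solution $(x_K(g),Z_K(g))$. It is continuous in $g$, and $\nabla F_K(g)=x_K(g)$.

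(b) If a feasible pair $(x',Z')$ has value greater than $F_K(g)-\mu/6$, then $\|Z'a\|\ge\frac12\|Z_K(g)a\|$ for all $a$.

(c) $w(K,Z_K(g))\le2\sqrt{\ln2n}\,\big(2n+(h_K(g)+h_K(-g))/\mu\big)$.

**Proof** Take a solution $(x,Z)$ and make the affine change of variables that maps $x+Zy$ to $y$. Then $K$ becomes a polytope $\hat K$, the vector $g$ becomes $\hat g:=Zg$, and the objective changes by a constant. The solution becomes $(0,I)$, with value zero.

Any other inscribed ellipsoid becomes $y+SB$ with $S$ symmetric positive definite. The segment from $(0,I)$ to $(y,S)$ is feasible, so $\hat gy+\mu\operatorname{tr}(S-I)\le0$. Hence the value of $(y,S)$ falls short of the maximum by at least

$$\mu\sum_{i=1}^n(\sigma_i-1-\ln\sigma_i), \tag{2.5}$$

where the $\sigma_i$ are the eigenvalues of $S$. Every term is nonnegative, and a term with $\sigma_i\le1/2$ exceeds $1/6$. Under the assumption of (b) we therefore have $SB\supset\frac12B$, which proves (b).

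If $(y,S)$ is also optimal, then (2.5) gives $S=I$, and so $\hat gy=0$. If $y\ne0$, the convex hull of $B$ and $y+B$ contains an ellipsoid of larger volume centered at $y/2$, contradicting optimality. The solution is thus unique. Continuity follows by compactness, and the gradient formula follows because $F_K$ is a maximum of affine functions with a unique maximizer. This proves (a).

For (c), write the constraints as $a^iy+\|Sa^i\|\le d_i$, where the $a^i$ are the unit outer normals of $\hat K$. The Slater condition holds. The optimality conditions at $(0,I)$ give numbers $\gamma_i\ge0$, which vanish unless $d_i=1$, such that

$$\sum_i\gamma_ia^i(a^i)^T=I,\qquad\sum_i\gamma_ia^i=\hat g/\mu.$$

Taking traces gives $\sum\gamma_i=n$. By Carathéodory's theorem we may assume that at most $n(n+3)/2\le2n^2$ of the $\gamma_i$ are positive, and we discard the other indices. Since $|t|\le2-t$ for $t\le1$, every $y\in\hat K$ satisfies

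$$\sum_i\gamma_i|a^iy|\le2n-\hat gy/\mu\le2n+(h_K(g)+h_K(-g))/\mu=:\Lambda.$$

But $y=\sum_i\gamma_i(a^iy)a^i$, so $h_{\hat K}(\xi)\le\Lambda\max_i|a^i\xi|$. The expected maximum of at most $4n^2$ standard normal variables is at most $\sqrt{2\ln4n^2}=2\sqrt{\ln2n}$. ∎

We define the *center* and the *potential* of $K$ by

$$v(K):=\mathbb E\,x_K(\xi)\in K,\qquad V(K):=\mathbb E\,F_K(\xi). \tag{2.6}$$

We also put

$$\tilde Z_K(g):=\big(Z_K(g)^{-2}+32^{-2}I\big)^{-1/2},$$

so that

$$\|\tilde Z_K(g)a\|\le\min\{\|Z_K(g)a\|,\ 32\|a\|\}. \tag{2.7}$$

By (2.3) and Lemma 2.2(c), $\|\tilde Z_K(\xi)^{-1}\|$ is integrable. We let $Y(K)$ be an average of $\tilde Z_K(\xi)$, chosen by some fixed rule.

Let $D(K):=F_K(0)/\mu$ be the largest value of $\ln\det Z$ over inscribed ellipsoids. We set $D(K):=-\infty$ when $K$ has no interior. Since $gx_K(0)+\mu D(K)\le F_K(g)\le h_K(g)+\mu D(K)$, we have

$$\mu D(K)\le V(K)\le\mu D(K)+w(K,I). \tag{2.8}$$

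**2.3 Theorem** (Centering and stability) Let $K'\subset K$ be polytopes with nonempty interior, let $w(K,I)\le N$, and put $\Delta:=V(K)-V(K')$. Then $\Delta\ge0$ and the following hold.

(a) $w(K,Y(K))\le N/16$, and $\|Y(K)^Ta\|\le32\|a\|$ for all $a$.

(b) $\|v(K)-v(K')\|\le(\beta-\frac12)\Delta+\frac18$.

(c) If $ax\ge d$ for all $x\in K'$, then

$$\tfrac12\|Y(K)^Ta\|-av(K)+d\le\big(\beta\Delta+\tfrac18\big)\|a\|.$$

**Proof** (a) For fixed $g$, the vector $\tilde Z_K(g)^{-1}\xi$ is distributed as $Z_K(g)^{-1}\xi^1+\xi^2/32$ with $\xi^1,\xi^2$ independent. By subadditivity of $h_K$,

$$w(K,\tilde Z_K(g))\le w(K,Z_K(g))+N/32.$$

By Lemma 2.2(c), the Gaussian expectation over $g$ of the first term on the right is at most

$$2\sqrt{\ln2n}\,(2n+2N/\mu)=N/32.$$

Both claims now follow from Lemma 2.1 and (2.7).

(b) Let $\psi:=F_K-F_{K'}$. Then $\psi\ge0$ and $\mathbb E\psi(\xi)=\Delta$. By Lemma 2.2(a) and (2.2), $\|\nabla\psi\|\le3N$. The Gaussian Poincaré inequality gives $(\mathbb E\psi^2)^{1/2}\le\Delta+3N$, and integration by parts gives

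$$v(K)-v(K')=\mathbb E\nabla\psi(\xi)=\mathbb E\,\xi\psi(\xi).$$

For a unit vector $z$ and $t\ge0$ we have $\mathbb E(z\xi-t)_+^2\le e^{-t^2/2}$, where the subscript denotes the positive part. Take $t=\beta-1$, so that $e^{-t^2/4}=1/(24N)$. Because $\psi\ge0$, the Cauchy–Schwarz inequality gives

$$\mathbb E\,(z\xi)\psi\le t\Delta+\mathbb E\,(z\xi-t)_+\psi\le(\beta-1)\Delta+\frac{\Delta+3N}{24N}.$$

This proves (b).

(c) For every $g$ we claim that

$$ax_{K'}(g)-d\ge\|Z_{K'}(g)a\|\ge\tfrac12\|\tilde Z_K(g)a\|-\frac{96}{\mu}\|a\|\psi(g).$$

The first inequality holds because the ellipsoid is contained in $K'$. If $\psi(g)<\mu/6$, the second follows from Lemma 2.2(b) and (2.7). Otherwise its right side is nonpositive by (2.7). Taking expectations and using $\mu>192$ gives

$$av(K')-d\ge\tfrac12\|Y(K)^Ta\|-\tfrac12\|a\|\Delta.$$

Together with (b), this proves (c). ∎

From now on the unit of length is an ellipsoid $EB$ with $w(K,E)\le N$. We then write $v(K)$, $Y(K)$ and $V(K)$ for $Ev(E^{-1}K)$, $EY(E^{-1}K)$ and $V(E^{-1}K)$. Theorem 2.3 remains valid with $\|E^Ta\|$ in place of $\|a\|$, and with $\|E^{-1}(v(K)-v(K'))\|$ on the left of (b). Differences of values of $D$ do not depend on the coordinates. Hence (2.8) gives

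$$V(K)-V(K')\le2N\quad\text{whenever }K'\subset K\text{ and }D(K')\ge D(K)-n. \tag{2.9}$$

## 3. Serial Sampling Algorithm for Linear Inequalities

Let $\lambda\ge\ln(2mn)$ be an integer, to be specified in Section 4, and put

$$\tau:=64\lceil n^{2/5}\rceil,\qquad T:=8\tau\lambda,\qquad J:=\lceil8(\beta N+T)/T\rceil. \tag{3.1}$$

Then $TJ=O(n\lambda)$. We measure row $j$ in a unit $u_j$ that satisfies

$$\|E^TA_j\|\le u_j\le2\|E^TA_j\|. \tag{3.2}$$

Let $[t]$ denote the point of the interval $[0,2T]$ nearest to $t$. The *deficit* of row $j$ is

$$\varphi_j(K):=\Big[\big(\tfrac12\|Y(K)^TA_j\|-A_jv(K)+b_j\big)/u_j\Big]. \tag{3.3}$$

It vanishes exactly when the row is satisfied on the whole ellipsoid $v(K)+\frac12Y(K)B$.

**3.1 Algorithm** (One phase) Let $K^0$ be a polytope with nonempty interior and $w(K^0,E)\le N$, and let (3.2) hold. Set $K:=K^0$ and $\ell:=0\in R^m$. For $t=1,\ldots,T$ perform the following two steps.

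*Row Generation.* For $s=1,\ldots,J$, record $K^{t,s}:=K$, draw a row $j$ with probability proportional to

$$\pi_j:=\exp\big((\ell_j+\varphi_j(K))/\tau\big), \tag{3.4}$$

and replace $K$ by $K\cap\{x\mid A_jx\ge b_j\}$. As soon as $D(K)<D(K^0)-n$, stop and say that the phase has *collapsed*.

*Weight Update.* Draw $s_t$ uniformly from $\{1,\ldots,J\}$. Put $K^t:=K^{t,s_t}$ and replace $\ell$ by $\ell+\varphi(K^t)$. The current $K$ is not changed.

If the phase does not collapse, let $\bar Y$ be an average of $Y(K^1),\ldots,Y(K^T)$, taken with equal probabilities, and return

$$x':=\frac1T\sum_{t=1}^Tv(K^t),\qquad E':=\bar Y/16.$$

**3.2 Theorem** (Progress in one phase)

(a) If the phase does not collapse, then whichever rows were drawn, the final $K$ and the output satisfy

$$x'\in K^0,\qquad w(K,E')\le N,\qquad\|E'\|\le2\|E\|.$$

(b) If in addition $\max_j\ell_j<2T$ at the end of the phase, then

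$$A_jx'-b_j\ge8\|E'^TA_j\|-4\|E^TA_j\|,\qquad j=1,\ldots,m. \tag{3.5}$$

(c) With probability at least $1/2$, the phase either collapses or ends with $\max_j\ell_j\le T$.

**Proof** (a) We have $v(K^t)\in K^t\subset K^0$. The final $K$ is contained in each $K^t$, so Theorem 2.3(a) gives $w(K,Y(K^t))\le N/16$. By Lemma 2.1, $w(K,\bar Y)\le N/16$ and $\|\bar Y^Ta\|\le32\|E^Ta\|$ for all $a$.

(b) No deficit $\varphi_j(K^t)$ has reached the upper limit $2T$. Therefore

$$\frac1T\sum_{t=1}^T\Big(\tfrac12\|Y(K^t)^TA_j\|-A_jv(K^t)+b_j\Big)\le\frac{u_j\ell_j}{T}\le4\|E^TA_j\|.$$

By Lemma 2.1 the left side is at least $8\|E'^TA_j\|-A_jx'+b_j$.

(c) Let $\Phi(\ell):=\tau\ln\sum_je^{\ell_j/\tau}$. Let $\nu_{t,s}$ be the conditional expectation, given the past, of the deficit of the row drawn at step $(t,s)$. Put $\nu_{t,s}:=0$ if that step is not reached. The distribution (3.4) is the gradient of $\Phi$ at $\ell+\varphi(K^{t,s})$. By convexity,

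$$\Phi\big(\ell+\varphi(K^{t,s})\big)-\Phi(\ell)\le\nu_{t,s}.$$

Hence, if the phase does not collapse, the final $\ell$ satisfies

$$\max_j\ell_j\le\Phi(\ell)\le\tau\ln m+\sum_{t=1}^T\nu_{t,s_t}=:\Theta.$$

We may draw all the $s_t$ in advance, so that $\Theta$ is always defined. The index $s_t$ is independent of $\nu_{t,1},\ldots,\nu_{t,J}$. Thus $\mathbb E\sum_t\nu_{t,s_t}$ is $1/J$ times the expected sum of the deficits of all the rows drawn.

By Theorem 2.3(c), a row that does not cause collapse has deficit at most $\beta\Delta+1/8$, where $\Delta$ is the decrease in $V$ that it causes. By (2.9) these decreases add up to at most $2N$. A row that causes collapse has deficit at most $2T$. Consequently

$$\mathbb E\Theta\le\tau\lambda+\frac{2\beta N+TJ/8+2T}{J}\le\frac T8+\frac T8+\frac T4=\frac T2.$$

Markov's inequality completes the proof. ∎

The positive term in (3.5) is twice the error allowed in the next phase, which uses $E'$ as its unit. This is the source of the geometric convergence in Theorem 4.3.

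## 4. Parallel Sampling Algorithm for Linear Inequalities

Let $R\ge1$ and $0<\varepsilon<1$. We assume that the entries of $A$ and $b$ are integers of at most $L$ bits, where

$$L\ge\log_2(2mnR/\varepsilon), \tag{4.1}$$

and that all parties know $m,n,R,\varepsilon$ and $L$. Integrality is used only to transmit a row in $O(nL)$ bits.

We need the following estimate of Laurent and Massart [9, Lemma 1]. A chi-square variable with $k$ degrees of freedom lies between $k-2\sqrt{k\lambda}$ and $k+2\sqrt{k\lambda}+2\lambda$, except with probability at most $2e^{-\lambda}$. Apply it to the sum and to the difference of two unit vectors. It follows that for $k\ge\lambda$, fixed $a,z\in R^n$ and independent $\xi^1,\ldots,\xi^k$,

$$\Big|\frac1k\sum_{i=1}^k(a\xi^i)(z\xi^i)-az\Big|\le4\sqrt{\lambda/k}\,\|a\|\|z\|, \tag{4.2}$$

except with probability at most $4e^{-\lambda}$. Put

$$k:=2^{22}\lambda^3,\qquad p:=\lambda\tau,\qquad\rho:=\tau^{3/2}/16.$$

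A *sketch* of a matrix $Y$ is a list $Y\xi^1,\ldots,Y\xi^k$ made with fresh Gaussian vectors. From it a processor estimates $\|Y^TA_j\|$ by $\big(k^{-1}\sum_i(A_jY\xi^i)^2\big)^{1/2}$. When (4.2) holds, the relative error is at most $1/(512\lambda)$.

**4.1 Algorithm** (One parallel phase) The coordinator performs Algorithm 3.1, with its steps implemented as follows. Broadcast numbers are rounded to $O(L)$ bits.

*Initialization.* The coordinator broadcasts a sketch of $E$. The unit $u_j$ is defined as $3/2$ times the resulting estimate of $\|E^TA_j\|$. The coordinator then draws fresh vectors $\xi^1,\ldots,\xi^p$ and broadcasts the *dictionary* $d^i:=E\xi^i$, $i=1,\ldots,p$. Each processor sets $\hat\ell_j:=0$ for its rows.

*Row Generation.* Each draw from (3.4) is made in three steps.

(i) The coordinator keeps a reference point $y$. At the first draw, and whenever $\|E^{-1}(v(K)-y)\|>\rho$, it sets $y:=v(K)$ and broadcasts $y$.

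(ii) With $z:=E^{-1}(v(K)-y)$, the coordinator broadcasts the $p$ numbers $z\xi^i$. Each processor computes, for its own rows,

$$\hat v:=y+\frac1p\sum_{i=1}^p(z\xi^i)d^i,\qquad\hat\varphi_j:=\big[(b_j-A_j\hat v)/u_j\big],\qquad\hat\pi_j:=e^{(\hat\ell_j+\hat\varphi_j)/\tau}.$$

It returns the integer $\lceil\ln\sum_j\hat\pi_j\rceil$, the sum being over its rows. Let $W_h$ be the exponential of the integer returned by processor $h$.

(iii) The coordinator makes up to $21\lambda$ independent trials, and stops when a row is kept. In a trial it chooses a processor $h$ with probability proportional to $W_h$. That processor sends its row $j$ with probability $\hat\pi_j/W_h$, and sends no row with the remaining probability. From a row it receives, the coordinator computes $u_j$, $\pi_j$ and $\hat\pi_j$. It keeps the row with probability $\min\{1,\pi_j/(e\hat\pi_j)\}$. Only a row that is kept is used to cut $K$.

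*Weight Update.* The coordinator broadcasts $v(K^t)$ and a sketch of $Y(K^t)$. Each processor substitutes these in (3.3) and adds the result to $\hat\ell_j$.

*Acceptance.* A completed phase is *accepted* if every processor reports that $\hat\ell_j\le T+\tau/2$ for all its rows.

The phase is abandoned if some draw keeps no row, if some $u_j$ is zero, or if a Gaussian vector has $\|\xi\|^2>5n\lambda$.

**4.2 Theorem** (Cost and correctness of a parallel phase) Let $K^0\subset2RB$ have nonempty interior, let $w(K^0,E)\le N$, and let $\|E\|$ and $\|E^{-1}\|$ be at most $2^{O(L)}$.

(a) Algorithm 4.1 broadcasts $O(n^{7/5}\lambda^4)$ numbers and moves $O(n\lambda^2)$ rows. It communicates $O(rn^{7/5}L\lambda^4+n^2L\lambda^2)$ bits in all.

(b) There is $\theta=O(mn\lambda^4e^{-\lambda})$ such that the phase collapses or is accepted with probability at least $\frac12-\theta$, and is accepted with (3.5) false with probability at most $\theta$.

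**Proof** (a) By Theorem 2.3(b), $V$ decreases by at least $(\rho-\frac18)/\beta$ between consecutive reference points. Since $\rho\ge32n^{3/5}$, it follows from (2.9) that there are $O(n^{2/5}\lambda)$ reference points. The other vectors that are broadcast number

$$k+p+T(k+1)=O(n^{2/5}\lambda^4).$$

Step (ii) broadcasts $TJp=O(n^{7/5}\lambda^2)$ numbers in all. Each processor returns $O(n\lambda)$ integers of $O(\lambda)$ bits. There are at most $21\lambda TJ=O(n\lambda^2)$ trials, each costing $O(nL)$ bits.

(b) We first dispose of rounding. Every broadcast number has absolute value at most $2^{O(L)}$, and $\|E^TA_j\|\ge2^{-O(L)}\|A_j\|$. Here we use $\lambda=O(L)$, which holds for the choice (4.4) below. Thus $O(L)$ bits suffice for rounding to change each estimated deficit by at most $\tau/(8T)$. They also suffice for (3.2) to hold whenever the sketch of $E$ satisfies (4.2) for every row. We condition on such a sketch. This fixes the units, and with them the law of Algorithm 3.1.

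Let $\Xi$ denote all the remaining Gaussian vectors, which we may regard as drawn in advance. By the *history* we mean the sequence of rows kept and of indices $s_t$. The polytopes and the reference points are functions of the history alone. The estimates $\hat\ell_j$ and $\hat\varphi_j$ are functions of the history and of $\Xi$.

Suppose that (4.2) holds for all estimates made so far. Since $\frac12\|Y(K)^TA_j\|\le16u_j$, each weight update adds an error of at most

$$\frac{16}{512\lambda}+\frac{\tau}{8T}=\frac{3\tau}{8T}$$

to $\hat\ell_j$. In step (ii), inequality (4.2) with $p$ vectors and $a=E^TA_j$ gives, before rounding,

$$|A_j(\hat v-v(K))|\le4\sqrt{\lambda/p}\,\rho\,u_j=\tau u_j/4.$$

The term of (3.3) that is omitted from $\hat\varphi_j$ is at most $16\le\tau/4$. Hence

$$|\hat\ell_j-\ell_j|\le3\tau/8,\qquad|\hat\varphi_j-\varphi_j(K)|\le5\tau/8,\qquad e^{-1}\le\pi_j/\hat\pi_j\le e. \tag{4.3}$$

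Under (4.3), a trial keeps row $j$ with probability exactly $\pi_j/(e\sum_hW_h)$. The row that is kept therefore has the distribution (3.4), whatever the value of $\Xi$. Since $\sum_hW_h\le e\sum_j\hat\pi_j\le e^2\sum_j\pi_j$, a trial keeps some row with probability at least $e^{-3}$. All $21\lambda$ trials fail with probability at most $e^{-\lambda}$.

Now run Algorithm 3.1 with randomness independent of $\Xi$. By the last paragraph, Algorithm 4.1 can be coupled to it so that the two histories agree until an instance of (4.2) fails or the phase is abandoned. Along the serial history, the vectors to which (4.2) is applied are independent of $\Xi$. Each of these $O(mn\lambda)$ instances therefore fails with probability at most $4e^{-\lambda}$. Each of the $O(n\lambda^4)$ Gaussian vectors is too long with probability at most $2e^{-\lambda}$. Add the probabilities that the sketch of $E$ is inaccurate and that some draw keeps no row. We conclude that, outside an event of probability $\theta=O(mn\lambda^4e^{-\lambda})$, the histories agree and (4.3) holds throughout.

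Outside this event, $\max_j\ell_j\le T$ implies acceptance, and acceptance implies $\max_j\ell_j\le T+\tau<2T$. Parts (b) and (c) of Theorem 3.2 complete the proof. ∎

The parameter $\lambda$ is fixed throughout as

$$\lambda:=\lceil C_0\ln(2mnL)\rceil, \tag{4.4}$$

where $C_0$ is a sufficiently large absolute constant. We can now state our main result.

**4.3 Theorem** (Parallel solution of linear inequalities) Let the rows of (1.1) be divided arbitrarily among $r$ processors, with $L$ as in (4.1). Let $X\subset RB$ be a nonempty compact convex set known to the coordinator. There is a randomized algorithm, whose output is always correct, by which the coordinator obtains either

(i) a point $x\in X$ with $A_jx\ge b_j-\varepsilon\|A_j\|$ for $j=1,\ldots,m$, or

(ii) a set of rows of (1.1) that have no common solution in $X$.

The expected number of bits communicated is

$$O\big(rn^{7/5}L^2\lambda^4+n^2L^2\lambda^2\big).$$

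**Proof** Let $\eta:=\varepsilon/6$. In all phases we replace $b_j$ by $\tilde b_j:=b_j-\eta\|A_j\|$, which can be computed from row $j$. The coordinator chooses a polytope $Q$ with $X+\eta B\subset Q\subset X+2\eta B$. It starts with $K:=Q$ and $E_0:=2RI$. Then $Q\subset2RB$ and $w(Q,E_0)\le\sqrt n\le N$. Put

$$H:=\lceil\log_2(1+8R/\eta)\rceil,\qquad P:=H+\lceil\ln(2R/\eta)\rceil+1=O(L).$$

A *run* consists of at most $12P$ phases of Algorithm 4.1. Each phase starts from the polytope left by the previous one. If a phase with matrix $E_i$ is accepted, we set $x^i:=x'$ and $E_{i+1}:=E'$. Otherwise the matrix is unchanged. The run ends as soon as $K$ contains no ball of radius $\eta$ at the end of a phase, or $H$ phases have been accepted.

By Theorem 3.2(a), at the start of every phase we have $w(K,E_i)\le N$ and $\|E_i\|\le2^{H+1}R$. By (2.3) we also have $\|E_i^{-1}\|\le2N/\eta$. Thus Theorem 4.2 applies to every phase, and a run costs no more than the stated bound.

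Suppose that $K$ contains no ball of radius $\eta$. If some $x\in X$ satisfied all the rows that were kept, with their original right-hand sides, then $x+\eta B$ would be contained in $K$. Hence these rows provide the output (ii).

Suppose instead that $H$ phases are accepted and that (3.5) holds for each of them. Put

$$\hat x:=\frac1{2^H-1}\sum_{i=0}^{H-1}2^ix^i\in Q.$$

The inequalities (3.5) telescope:

$$\begin{aligned}(2^H-1)(A_j\hat x-\tilde b_j)&\ge4\sum_{i=0}^{H-1}\big(2^{i+1}\|E_{i+1}^TA_j\|-2^i\|E_i^TA_j\|\big)\\&\ge-4\|E_0^TA_j\|=-8R\|A_j\|.\end{aligned}$$

Therefore $A_j\hat x\ge b_j-2\eta\|A_j\|$. The projection $x$ of $\hat x$ on $X$ is within $2\eta$ of $\hat x$, so $A_jx\ge b_j-4\eta\|A_j\|$.

After $H$ accepted phases, the coordinator always forms $x$ in this way and broadcasts a rounded point $\tilde x$ within distance $\eta$ of $x$. The processors check that $A_j\tilde x\ge b_j-5\eta\|A_j\|$ for all $j$. The check succeeds in the case just considered. Whenever it succeeds, $x$ is a correct output (i). If a run produces no output, a new run is started from $Q$ and $E_0$.

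It remains to show that a run produces an output with probability at least $1/2$. Choose $C_0$ in (4.4) so that $\theta\le1/(48P)$. At the start of each phase, $n\ln\eta\le D(K)\le n\ln2R$, and a collapse lowers $D(K)$ by more than $n$. Hence the run has ended by the time that $P$ phases have collapsed or been accepted. Given the past, each phase collapses or is accepted with probability at least $1/3$. The expected number of phases needed is thus at most $3P$, and $12P$ phases fail to suffice with probability at most $1/4$. The probability that some phase is accepted with (3.5) false is at most $12P\theta\le1/4$. The expected number of runs is therefore at most 2. ∎

## 5. Parallel Solution of Linear Programs

For a set $S$ of rows, let $X_S:=\{x\in X\mid A_jx\ge b_j,\ j\in S\}$.

**5.1 Theorem** (Parallel minimization) Let the assumptions of Theorem 4.3 hold. Let $f$ be a continuous convex function on $X$, known to the coordinator, with $\max_Xf-\min_Xf\le2^L$. With

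$$O\big(rn^{7/5}L^3\lambda^4+n^2L^3\lambda^2\big),\qquad\lambda=O(\ln(2mnL)), \tag{5.1}$$

expected bits of communication, the coordinator obtains either a set $S$ of rows with $X_S$ empty, or a set $S$ and a point $x\in X$ such that

$$A_jx\ge b_j-\varepsilon\|A_j\|,\quad j=1,\ldots,m,\qquad f(x)\le\min_{X_S}f+\varepsilon. \tag{5.2}$$

**Proof** Let $S$ be the set of all rows kept so far. We stop if $X_S$ ever becomes empty. Apply Theorem 4.3 to $X$. If it returns a point $x$, put $f_-:=\min_Xf$ and $f_+:=\max_Xf$. We maintain the inequalities $f(x)\le f_+$ and $f_-\le\min_{X_S}f$.

Let $t$ be the midpoint of $[f_-,f_+]$, and apply Theorem 4.3 to $\{x\in X\mid f(x)\le t\}$. In case (i), replace $x$ by the new point and $f_+$ by $t$. In case (ii), replace $f_-$ by $t$. After $O(L)$ steps we have $f_+-f_-\le\varepsilon$. ∎

Consider now the linear program of [13],

$$\min\ cx\quad\text{s.t.}\quad Ax\ge b,\ x\ge0. \tag{5.3}$$

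If it is solvable, there is $\bar\alpha>0$ such that for every $\alpha\in(0,\bar\alpha]$ its least 2-norm solution $\bar x$ solves [12]

$$\min\ cx+\frac\alpha2\|x\|^2\quad\text{s.t.}\quad Ax\ge b,\ x\ge0. \tag{5.4}$$

**5.2 Corollary** (Linear programs and least 2-norm solutions) Let (5.3) be solvable with $\|\bar x\|\le R$. Let $L$ satisfy (4.1) and $2^L\ge2R\|c\|+R^2$. Each of the following can be computed with expected communication (5.1).

(a) A point $x\ge0$ with $A_jx\ge b_j-\varepsilon\|A_j\|$ for all $j$ and $cx\le c\bar x+\varepsilon$.

(b) Given $0<\alpha\le\min\{1,\bar\alpha\}$, a point $x$ with

$$\|x-\bar x\|^2\le\frac{2\varepsilon}{\alpha}\Big(1+\sum_jz_j\|A_j\|\Big),$$

where $z$ is any optimal multiplier of the constraints $Ax\ge b$ in (5.4).

**Proof** Take $X:=\{x\ge0\mid\|x\|\le R\}$, so that $\bar x\in X_S$ for every $S$. Part (a) is Theorem 5.1 with $f(x)=cx$.

For (b), let $f$ be the objective of (5.4). The point $\bar x$ minimizes the strongly convex function $f(x)-z(Ax-b)$ on the nonnegative orthant, and the minimum is $f(\bar x)$. By (5.2),

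$$\frac\alpha2\|x-\bar x\|^2\le f(x)-z(Ax-b)-f(\bar x)\le\varepsilon+\varepsilon\sum_jz_j\|A_j\|.\qquad∎$$

Thus the cost of a prescribed error in $\bar x$ depends on $\alpha$ and on the multipliers only through their logarithms. The same is true of the size of a solution of the symmetric linear complementarity problem

$$Mz+q\ge0,\qquad z\ge0,\qquad z(Mz+q)=0,\qquad M=AA^T, \tag{5.5}$$

which is equivalent to minimizing $g(z):=\frac12zMz+qz$ over $z\ge0$.

**5.3 Corollary** (Symmetric linear complementarity problems) Let the pairs $(A_j,q_j)$ be divided arbitrarily among $r$ processors and have $L$-bit integer entries, where $L$ satisfies (4.1) and $2^L\ge R^2$. Suppose that (5.5) has a solution $\bar z$ with $\sum_j\bar z_j\|A_j\|\le R$. With expected communication (5.1) the coordinator finds $z\ge0$, supported on the rows it has received, such that

$$g(z)\le g(\bar z)+\varepsilon(1+R).$$

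**Proof** The point $\bar x:=A^T\bar z$ is the least 2-norm solution of $Ax+q\ge0$. It satisfies $\|\bar x\|\le R$ and $g(\bar z)=-\frac12\|\bar x\|^2$. Apply Theorem 5.1 with $b=-q$, $X=RB$ and $f(x)=\frac12\|x\|^2$. Each row is sent with its index, at a cost of $O(L)$ further bits.

Let $x^S$ be the least 2-norm solution of the rows in $S$, and let $z$ be an optimal multiplier for it, extended by zeros. Then $x^S\in X$ and $g(z)=-\frac12\|x^S\|^2$. The point $x$ of (5.2) satisfies

$$\tfrac12\|\bar x\|^2\le\tfrac12\|x\|^2-\bar z(Ax+q)\le\tfrac12\|x^S\|^2+\varepsilon+\varepsilon R.\qquad∎$$

**5.4 Remark** The exponent comes from balancing three costs. Up to logarithms, a phase broadcasts $\tau$ vectors for weight updates, $n/\rho$ reference points and $(\rho/\tau)^2$ dictionary vectors. Without the dictionary we would need $\rho\le\tau$, and the best choice would give the familiar count $\sqrt n$. With it, the three costs agree at $\tau=n^{2/5}$ and $\rho=n^{3/5}$. We do not know whether the exponent $7/5$ in (1.2) is best possible. The lower bounds in [7, 16] grow no faster than $rn+n^2$, apart from the word length.
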